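\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbf{E}\,}
\def\P{\mathbf{P}}
\def\Tr{\operatorname{Tr}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\a{\alpha}
\def\l{\lambda}
\def\e{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{ON EXPONENTIAL MOMENTS OF TRACES\\ OF BAND RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be an $N\times N$ complex Hermitian matrix with independent standard Gaussian entries in a band of fixed width $b=2r+1$ and zeros elsewhere. For every $r$ we give a variational formula for the limit of $N^{-1}\log\E\exp\{-\Tr U(H)\}$. Here $U$ is a polynomial bounded from below plus a continuous function vanishing at infinity. The limit is a derivative of the free energy of a logarithmic gas with $r$ components, one on the real line and $r-1$ in the complex plane. It determines the leading order of all joint cumulants of the traces of powers of $H$, and the large deviations of the eigenvalue distribution. With a hard wall in place of $U$, it gives the exponential rate of the probability that the spectral norm stays below a given level. The proof rests on an exact change of variables for band matrices, which extends the one of Dumitriu and Edelman for tridiagonal matrices.
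\end{abstract}

\section{Random matrices and logarithmic gases}

Many exact results on random matrices start from a formula that turns the eigenvalues into a gas of charged particles. Such a formula usually comes from the invariance of the ensemble under a large group. Band random matrices, which model thin disordered wires, lack this invariance.

We show that Gaussian band matrices with a sharp cut-off are nevertheless governed by a logarithmic gas. The eigenvalues form one of its components, and the other components live in the complex plane. For a signed measure $\mu$ on $\C$ we write
$$
\Sigma(\mu)=\iint\log|z-z'|\,\mu(dz)\,\mu(dz').
$$

\subsection{Gaussian Unitary Ensemble}

The eigenvalues of a Hermitian matrix with the weight $\exp\{-\frac12\Tr H^2\}$ have a density proportional to
\begin{equation*}
|\Delta(\l)|^{2\e}\exp\Big\{-\frac12\sum_s\l_s^2\Big\} \tag{1.1}
\end{equation*}
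with $\e=1$, where $\Delta$ is the Vandermonde determinant. Ben Arous and Guionnet \cite{BG} deduced that the eigenvalue distribution of $H/\sqrt N$ obeys a large deviation principle with speed $N^2$ and rate function $\frac12\int\l^2d\mu-\Sigma(\mu)-\frac34$.

\subsection{Tridiagonal matrices}

Let $\mathrm{Gamma}(\a)$ be the law with density $t^{\a-1}e^{-t}/\Gamma(\a)$. Dumitriu and Edelman \cite{DE} realized (1.1), for every $\e>0$, by a tridiagonal matrix with independent entries. Its diagonal is standard Gaussian, and its squared off-diagonal entries have gamma laws with parameters $\e(N-1),\dots,2\e,\e$.

When $\e N\to\a$, these parameters vary slowly. Spohn \cite{Sp} observed that the derivative in $\a$ of the free energy of the gas is then the free energy of the tridiagonal matrix with constant parameter $\a$. This solves the thermodynamics of the Toda lattice. A rigorous treatment, with a large deviation principle, is due to Guionnet and Memin \cite{GM}.

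\section{Band random matrices of fixed width}

Fix $r\ge1$ and put $b=2r+1$. Let $H^{(N,b)}$ be the $N\times N$ Hermitian matrix whose entries with $x\ge y$ are independent and satisfy
\begin{equation*}
H_{xx}\sim\mathcal N_{\R}(0,1),\qquad H_{xy}\sim\mathcal N_{\C}(0,1)\ \ (0<x-y\le r),\qquad H_{xy}=0\ \ (x-y>r). \tag{2.1}
\end{equation*}
Up to a scalar factor, this is the ensemble of Khorunzhy \cite{K}. His main result is the almost sure bound $\limsup\|H^{(N,b)}\|/\sqrt b\le2$ for $b\gg(\log N)^3$. The condition was later relaxed to $b\gg\log N$; see \cite{So} for unimodular entries and \cite{BH} for Gaussian ones.

The argument of \cite{K} is built on the joint moments $D^{(q)}$ of the centered traces of powers of $H$. For the Gaussian Unitary Ensemble they obey a closed system of relations. For band matrices the relations do not close on the traces, and \cite{K} passes to a larger family of variables to obtain estimates. This suggests the following question. \emph{When $b$ is fixed, can the generating function of all these correlations be found exactly? In particular, how likely is it that the bound $\|H^{(N,b)}\|\le2\sqrt b$ still holds?}

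We know of an exact generating function only for $b=3$, by the works cited in Section 1.2. For general fixed width, the density of states and the local statistics were studied in \cite{BrH}, and the Toda flow in \cite{AT}. Rider and Valk\'o \cite{RV} computed the joint eigenvalue density of block versions of the model of \cite{DE} at special values of its parameter. These values do not reach the slowly varying regime. Fyodorov and Le Doussal \cite{FL} found the density of states, and the counting statistics at one energy, for the multichannel Schr\"odinger operator with white noise.

Let $C_0(\R)$ be the space of real continuous functions vanishing at infinity. We call $U$ \emph{admissible} in either of two cases:
\begin{itemize}
\item[(A)] $U$ is the sum of a real polynomial bounded from below and a function from $C_0(\R)$;
\item[(B)] $U=U_R$ equals $0$ on $[-R,R]$ and $+\infty$ elsewhere, where $R>0$.
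\end{itemize}
Introduce the measures
$$
\omega_1=\dots=\omega_{r-1}=\frac{d^2z}{\pi}\ \text{ on }\C,\qquad
\omega_r=e^{-\l^2/2-U(\l)}\frac{d\l}{\sqrt{2\pi}}\ \text{ on }\R .
$$
For $\a>0$ put $m_j=j\a+j(j-1)/2$ and
\begin{equation*}
F(U,\a)=\sup\ \sum_{j=1}^r\Big[\,\Sigma(\mu_j-\mu_{j-1})+\int\Big(1-\log\frac{d\mu_j}{d\omega_j}\Big)d\mu_j\Big]. \tag{2.2}
\end{equation*}
Here $\mu_0=0$, and $\mu_j$ runs over the positive measures of total mass $m_j$ that have compact support and a bounded density with respect to $\omega_j$. The functional in (2.2) is concave.

\medskip
\noindent{\bf Theorem 2.1.} \textsl{Let $r\ge1$ be fixed and let $U$ be admissible. Then $F(U,\cdot)$ is finite and continuously differentiable on $(0,\infty)$, and}
\begin{equation*}
\Lambda(U):=\lim_{N\to\infty}\frac1N\log\E e^{-\Tr U(H^{(N,b)})}=\frac1r\,\frac{\partial F(U,\a)}{\partial\a}\Big|_{\a=1}. \tag{2.3}
\end{equation*}
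\textsl{In particular, for every $R>0$,}
$$
\lim_{N\to\infty}\frac1N\log\P\{\|H^{(N,b)}\|\le R\}=\frac1r\,\frac{\partial F(U_R,\a)}{\partial\a}\Big|_{\a=1}.
$$

\medskip
\noindent{\bf Corollary 2.2.} \textsl{Let $r$ be fixed and let $\Lambda$ be given by (2.3).}

\textsl{(i) Let $U$ be a polynomial bounded from below. The $q$-th cumulant of $\Tr U(H^{(N,b)})$, divided by $N$, has a limit $c_q(U)$, and for every $p$}
$$
\Lambda(tU)=\sum_{q=1}^p\frac{(-t)^q}{q!}\,c_q(U)+O(t^{p+1}),\qquad t\downarrow0 .
$$

\textsl{(ii) The eigenvalue distribution $\sigma_N=N^{-1}\sum_s\delta_{\l_s}$ of $H^{(N,b)}$ obeys a large deviation principle in the weak topology, with speed $N$ and good rate function}
$$
I(\sigma)=\sup_{U\in C_0(\R)}\Big\{-\int U\,d\sigma-\Lambda(U)\Big\}.
$$

Polynomials of a given even degree with positive leading coefficient form an open cone. So (i) determines, by polarization, the leading order of every joint cumulant of traces.

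As a check, take $U=(c-1)\l^2/2$ with $c\ge1$. A dilation of the plane gives
$$
F(U,\a)-F(0,\a)=-\frac{\log c}{2}\Big[\sum_{j=1}^r(\a+j-1)^2+2\sum_{j<r}m_j+m_r\Big].
$$
Then (2.3) yields $\Lambda(U)=-\frac b2\log c$, as it should for a matrix with $bN+O(1)$ real parameters.

The proof uses that the density of (2.1) on the space of band matrices is a function of $\Tr H^2$. It does not cover other variance profiles, and we claim no uniformity in $r$.

The passage from a slowly varying matrix to a homogeneous one is Spohn's idea. The main new step is the construction, in Section 3, of a matrix to which it can be applied. Its band narrows in $r$ stages, and its natural coordinates are the eigenvalues together with the complex zeros of $r-1$ further polynomials. The complex part of these coordinates is known from the geometry of rational curves in flag varieties \cite{FKMM}. Interactions of the same nested type occur in conformal matrix models \cite{KMM}.

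In Section 4 we find the free energy of this matrix and prove Theorem 2.1. Section 5 contains an additivity lemma and the proof of Corollary 2.2.

\section{Spectral variables of staircase matrices}

\subsection{The change of variables}

Fix integers $1\le d_1<\dots<d_r$ and put $N_j=d_1+\dots+d_j$. In Sections 3 and 4 we write $N=N_r$ and $N'=N_1+\dots+N_{r-1}$. A positive integer is always written as $x=kr+j$, with \emph{level} $k\ge0$ and \emph{class} $j\in\{1,\dots,r\}$. Our $N$ sites are
$$
\D=\{x=kr+j:\ k<d_j\}.
$$
The first integer of class $l$ that is not a site is $x_l=d_lr+l$.

Let $\mathcal M$ be the set of pairs $(H,V)$ with the following properties.
\begin{itemize}
\item $H$ is a Hermitian matrix indexed by $\D$, and $H_{xy}=0$ for $|x-y|>r$.
\item $V$ is a complex $\D\times r$ matrix with columns $V_1,\dots,V_r$, and $V_{xj}=0$ for $x>j$.
\item The numbers $a_x=V_{xx}$ $(x\le r)$ and $a_x=H_{x,x-r}$ $(x>r)$ are positive.
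\end{itemize}
The other free entries are $N$ real and $2N'$ complex numbers, since each pair of classes $l<j$ contributes $2d_l$ complex entries. Let $dX$ be their Lebesgue measure.

The vector $K_x=H^kV_j$ is supported on the sites $y\le x$. For $x\in\D$ its coordinate at $x$ is $\kappa_x=a_xa_{x-r}\cdots a_j$. Hence the matrix $K=(K_x)_{x\in\D}$ is triangular, and $\det K=\prod_xa_x^{d_j-k}$. Moreover, $K_{x_l}$ is a unique linear combination of the $K_y$ with $y\in\D$, $y<x_l$. We write this as
\begin{equation*}
\sum_{j=1}^rQ_{jl}(H)V_j=0,\qquad \deg\big(Q_{jl}(z)-\delta_{jl}z^{d_l}\big)<\min(d_j,d_l),\qquad l<r. \tag{3.1}
\end{equation*}
Let $\mathcal Q$ be the affine space of $r\times(r-1)$ polynomial matrices with these degree bounds. Let $dQ$ be the Lebesgue measure of their coefficients.

For $j<r$, let $P_j$ be the leading principal $j\times j$ minor of $Q$. Let $R_j$ be the same minor with row $j$ replaced by row $j+1$. Then $P_j$ is monic of degree $N_j$, and $\deg R_j<N_j$. When the zeros of $P_j$ are simple, we write
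$$
\frac{R_j(z)}{P_j(z)}=\sum_{s=1}^{N_j}\frac{\rho^j_s}{z-z^j_s}.
$$
Let $z_s^r=\l_s$ be the eigenvalues of $H$. Let $w_s$ be the squared norm of the projection of $V_r$ on the $s$-th eigenvector.

The unordered families $\{(\l_s,w_s)\}$ and $\{(z^j_s,\rho^j_s)\}$, $j<r$, form the \emph{configuration} of $(H,V)$. We call it \emph{generic} if all the points $z^j_s$, $j\le r$, are distinct and all the weights $w_s,\rho^j_s$ are non-zero. Put
\begin{equation*}
\Delta_j=\Delta(z^j),\qquad S_j=\prod_{s,s'}(z^j_s-z^{j-1}_{s'}),\qquad
G=|\Delta_r|^2\prod_{j<r}\frac{|\Delta_j|^4}{|S_{j+1}|^2}. \tag{3.2}
\end{equation*}

\medskip
\noindent{\bf Theorem 3.1.} \textsl{Almost every pair in $\mathcal M$ has a generic configuration, and every generic configuration comes from exactly one pair. Under this correspondence}
\begin{equation*}
\prod_{x\in\D}a_x^{2(d_j-k)}=G\,\prod_sw_s\prod_{j<r}\prod_s|\rho^j_s|^2, \tag{3.3}
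\end{equation*}
\begin{equation*}
dX\prod_{x\in\D}a_x^{-2p_x}\,\frac{d(a_x^2)}{a_x^2}
=\prod_s\frac{d\l_s\,dw_s}{w_s}\ \prod_{j<r}\prod_s\frac{d^2z^j_s\,d^2\rho^j_s}{|\rho^j_s|^2}, \tag{3.4}
\end{equation*}
\textsl{where $p_x=\#\{l<j:\ d_l>k\}$ for $x=kr+j$.}

\subsection{Polynomial matrices}

Suppose a vector $\chi_s\in\C^j$ is attached to each point $z_s^j$. We denote by $[\chi]$ the $N_j\times N_j$ matrix with entries $(z^j_s)^k\chi_{s,i}$. Its rows are indexed by $s$, and its columns by the pairs $(k,i)$ with $i\le j$ and $k<d_i$.

\medskip
\noindent{\bf Lemma 3.2.} \textsl{Every family $(z^j_s,\rho^j_s)_{j<r}$ with distinct points and non-zero weights comes from exactly one $Q\in\mathcal Q$, and}
$$
dQ=\prod_{j<r}|\Delta_j|^4\prod_{1<j<r}|S_j|^{-2}\ \prod d^2z\,d^2\rho .
$$

\noindent{\it Proof.} We recover $Q$ in the following order: $(Q_{ij})_{i\le j}$ from $P_j$, then $(Q_{j+1,l})_{l\le j}$ from $R_j$, for $j=1,\dots,r-1$. Each step is an affine map between spaces of dimension $N_j$. For $j=1$ both maps are the identity.

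Let $j>1$. Denote by $B$ the leading $(j-1)\times(j-1)$ block of $Q$. Consider the column $f=(Q_{ij})_{i<j}$ and the rows $g=(Q_{jl})_{l<j}$ and $\tilde g=(Q_{j+1,l})_{l<j}$. Then
$$
P_j=P_{j-1}Q_{jj}-g\,(\operatorname{adj}B)f,\qquad R_j=P_{j-1}Q_{j+1,j}-\tilde g\,(\operatorname{adj}B)f .
$$
At a zero $z_s=z_s^{j-1}$ of $P_{j-1}$ the adjugate has rank one. Write it as $\psi_s\chi_s$, a column times a row.

Describe a polynomial by its quotient on division by $P_{j-1}$ and by its values at the $z_s$. This change of coordinates has determinant $\pm\Delta_{j-1}$, and it makes both affine maps block triangular. Up to sign, their determinants are therefore
\begin{equation*}
\frac{\det[\chi]}{\Delta_{j-1}}\prod_sg(z_s)\psi_s\qquad\text{and}\qquad\frac{\det[\psi]}{\Delta_{j-1}}\prod_s\chi_sf(z_s). \tag{3.5}
\end{equation*}

Let $Z=\operatorname{diag}(z^{d_1},\dots,z^{d_{j-1}})$. By (3.1), both $B^{-1}Z$ and $ZB^{-1}$ equal $I+O(1/z)$. Integrating over a large circle, we get
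$$
\sum_s\frac{z_s^k\,\psi_{s,i}\ z_s^{d_{i'}-1-k'}\chi_{s,i'}}{P_{j-1}'(z_s)}=\frac1{2\pi\mathrm i}\oint z^{k-k'-1}(B^{-1}Z)_{ii'}\,dz .
$$
The right side is $0$ for $k<k'$ and $\delta_{ii'}$ for $k=k'$. So this matrix has determinant one, and $\det[\psi]\det[\chi]=\pm\Delta_{j-1}^2$. The product of the two numbers (3.5) is thus $\pm\prod_sP_j(z_s)=\pm S_j$.

By Cramer's rule, the last coordinate of $g\operatorname{adj}B$ is $R_{j-1}$, which does not vanish at $z_s$. Hence the first number in (3.5) is non-zero, and the first map can be inverted. Since $S_j\ne0$, so can the second. This proves existence and uniqueness, and it gives $\prod_j dP_j\,dR_j=\prod_{1<j<r}|S_j|^2\,dQ$.

Finally, $dP_j=|\Delta_j|^2\prod d^2z^j_s$. For fixed $P_j$, also $dR_j=|\Delta_j|^2\prod d^2\rho^j_s$. \hfill$\Box$

\medskip
With $B$ and $g$ as above, define the rational row vectors $t^1=1$ and $t^j=(-gB^{-1},1)$ for $2\le j\le r$. Where $P_{j-1}\neq0$, the vector $t^j$ is the only one with last coordinate $1$ that annihilates the leading $j\times(j-1)$ block of $Q$. We attach to $z^j_s$ the vector $t^j(z^j_s)$.

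\medskip
\noindent{\bf Lemma 3.3.} \textsl{For a generic configuration,}
\begin{equation*}
t^j(z)=\Big(-\sum_s\frac{\rho_s^{j-1}\,t^{j-1}(z_s^{j-1})}{z-z_s^{j-1}},\ 1\Big),\qquad 2\le j\le r, \tag{3.6}
\end{equation*}
\textsl{and $|\det[t^r]|^2=G\prod_{j<r}\prod_s|\rho^j_s|^2$.}

\medskip
\noindent{\it Proof.} The row $gB^{-1}=(gZ^{-1})(ZB^{-1})$ vanishes at infinity. Its residue at $z_s^{j-1}$ annihilates $B(z_s^{j-1})$ and has last coordinate $\rho_s^{j-1}$. This proves (3.6).

For $i<j$ and $k<d_i$ it follows that
$$
z^kt^j_i(z)=-\sum_s\frac{\rho^{j-1}_s(z_s^{j-1})^k\,t_i^{j-1}(z_s^{j-1})}{z-z_s^{j-1}}+(\text{a polynomial of degree}<k).
$$
In $[t^j]$ the polynomial is removed by column operations, using the columns with $i=j$. What remains is a product of two matrices. One is the Cauchy--Vandermonde matrix with columns $(z-z^{j-1}_s)^{-1}$ and $z^k$, $k<d_j$, evaluated at the points $z^j_{s'}$. The other is block diagonal, with blocks $-\operatorname{diag}(\rho^{j-1})[t^{j-1}]$ and $I$. Therefore
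$$
|\det[t^j]|=\frac{|\Delta_j\Delta_{j-1}|}{|S_j|}\,|\det[t^{j-1}]|\prod_s|\rho_s^{j-1}| .
$$
Since $|\det[t^1]|=|\Delta_1|$, the lemma follows by induction. \hfill$\Box$

\subsection{Proof of Theorem 3.1}

\noindent{\it The correspondence.} Let $(H,V)$ have a generic configuration. By (3.1), in a suitable orthonormal eigenbasis of $H$ the rows of $V$ are
\begin{equation*}
\sqrt{w_s}\ t^r(\l_s). \tag{3.7}
\end{equation*}
Thus $|\det K|^2=|\det[t^r]|^2\prod w_s$, and Lemma 3.3 gives (3.3).

Conversely, take a generic configuration and the matrix $Q$ of Lemma 3.2. Let $A=\operatorname{diag}(\l_s)$, and let $W$ have the rows (3.7). The pair $(A,W)$ satisfies (3.1). By Lemma 3.3 the vectors $K_x=A^kW_j$, $x\in\D$, form a basis. By (3.1), $A$ maps the span of those with index at most $x$ into the span of those with index at most $x+r$. So in the basis obtained from them by the Gram--Schmidt process, $(A,W)$ becomes a pair from $\mathcal M$. This pair is unique, because a triangular unitary matrix with positive diagonal is the identity.

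The non-generic pairs form the zero set of a real-analytic function on the connected manifold $\mathcal M$. We have just seen that this function is not identically zero, so they form a null set.

\medskip
\noindent{\it The Jacobian.} Now let $A$ range over all Hermitian $N\times N$ matrices, $W$ over all $N\times r$ matrices, and $Q$ over $\mathcal Q$. Put
$$
\Psi_l=\sum_jQ_{jl}(A)W_j\in\C^N,\qquad l<r .
$$
The triples $(uHu^*,uV,Q(H,V))$, with $u$ unitary and $(H,V)$ generic, lie in $\{\Psi=0\}$. On this set we compute the measure $\delta(\Psi)\,dA\,dW\,dQ$ in two systems of coordinates. Each computation shows that $\Psi$ is a submersion there, so the measure is well defined. Replacing $\Psi_l$ by $u^*\Psi_l$ does not change it. Below, $du$ is the Haar probability measure and $c_N=\prod_{\nu=1}^N\pi^\nu/\Gamma(\nu)$.

First diagonalize $A$. Let $y_{sj}$ be the entries of $W$ in the eigenbasis, with the phases fixed by $y_{sr}=\sqrt{w_s}$. Weyl's formula reads
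$$
dA\,dW=c_N\,du\,\Delta_r^2\,d\l\,dw\prod_{s,\,j<r}d^2y_{sj}.
$$
For each $s$, the equations $\sum_jy_{sj}Q_{jl}(\l_s)=0$ are linear in $(y_{sj})_{j<r}$, with determinant $P_{r-1}(\l_s)$. Integrating these variables out gives $|S_r|^{-2}$. By Lemma 3.2 our measure equals
\begin{equation*}
c_N\,du\ G\ d\l\,dw\prod d^2z\,d^2\rho . \tag{3.8}
\end{equation*}

Next use the Lanczos basis $(e_x)_{x\in\D}$. The vector $e_x$ is the normalized component, orthogonal to the earlier vectors, of $W_x$ if $x\le r$ and of $Ae_{x-r}$ if $x>r$. Let $a_x$ be the length of this component. In this basis $(A,W)$ has the shape required in $\mathcal M$, except that the column $x_l-r$ of $A$ has extra entries $\xi_l=(A_{y,x_l-r})_{y>x_l}$ for each $l<r$. With $\nu_x=\#\{y\in\D:y\ge x\}$ we have
\begin{equation*}
dA\,dW=c_N\,du\,dX\,d\xi\prod_xa_x^{2\nu_x}\frac{d(a_x^2)}{a_x^2}. \tag{3.9}
\end{equation*}
This is the usual Householder argument \cite{T,BV}. Give $(A,W)$ the weight $\exp\{-\frac12\Tr A^2-\Tr W^*W\}$. At step $x$, the component in question is a standard complex Gaussian vector of dimension $\nu_x$, independent of everything exposed before. So $a_x^2$ has the law $\mathrm{Gamma}(\nu_x)$, the remaining entries are standard Gaussian, and all are independent. By invariance, $u$ is Haar distributed and independent of them. Removing the weight gives (3.9).

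We differentiate $\Psi$ in $(Q,\xi)$ at $\xi=0$. In $\Psi_l$ the matrix $A$ acts only on vectors supported on sites $\le x_l-r$. Hence the derivative of $\Psi_l$ in $\xi_{l'}$ vanishes for $l'>l$, and its derivative in $\xi_l$ is multiplication by $\kappa_{x_l-r}$. Of the matrix $Q$, only column $l$ enters $\Psi_l$. The derivatives in its coefficients are the vectors $K_y$ with $y\in\D$, $y<x_l$. The Jacobian matrix is thus block triangular, with real determinant
$$
J=\prod_{l<r}\Big(\kappa_{x_l-r}^{\,2\sum_i(d_i-d_l)_+}\prod_{y\in\D,\ y<x_l}\kappa_y^2\Big).
$$
So (3.8) equals the right side of (3.9) with $d\xi$ replaced by $J^{-1}$.

Divide this equality by (3.3). One side becomes the right side of (3.4). On the other side, the exponent of $a_x^2$ is
$$
\nu_x-\sum_{l=1}^r\Big[\big(\min(d_j,d_l)-k\big)_++(d_l-d_j)_+\Big]=\nu_x-\sum_{l=1}^r(d_l-k)_+=-p_x .
$$
Theorem 3.1 is proved.

\section{Exponential moments of band random matrices}

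\subsection{Main technical proposition and proof of Theorem 2.1}

Fix $\a>0$ and $\theta>1$. For a large integer $n$ put
$$
\e=\theta/n,\qquad d_j=\lceil\a n\rceil+(j-1)n,\qquad\text{so that}\quad N_j/n\to m_j .
$$
For $x=kr+j\in\D$, let $l=j-p_x$ be the first class present at level $k$, and put
\begin{equation*}
\a_x=\e(d_j-k)-p_x=\e(d_l-k)+(\theta-1)(j-l)>0 . \tag{4.1}
\end{equation*}
Let $(H,V)\in\mathcal M$ have independent entries, with $a_x^2\sim\mathrm{Gamma}(\a_x)$ and all the other free entries standard Gaussian. Define
$$
Z_n(U,\a)=\E e^{-\Tr U(H)}\prod_{x\in\D}\Gamma(\a_x).
$$
Multiplying (3.4) by the power $\e$ of (3.3) and labelling the points, we obtain
\begin{equation*}
Z_n(U,\a)=\prod_{j=1}^r\frac{\e^{-N_j}}{N_j!}\int G^\e\,e^{-\Tr V^*V}\,d\omega\,d\tau, \tag{4.2}
\end{equation*}
where
$$
d\omega=\prod_{j\le r}\prod_s\omega_j(dz^j_s),\qquad
d\tau=\prod\e w^{\e-1}dw\ \prod\frac\e\pi|\rho|^{2\e-2}d^2\rho .
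$$
The corresponding factor of $\tau$ gives mass $T^\e$ to $\{w\le T\}$ and to $\{|\rho|^2\le T\}$. By Stirling's formula,
\begin{equation*}
\frac1n\log\prod_j\frac{\e^{-N_j}}{N_j!}\longrightarrow\sum_jm_j\big(1-\log(\theta m_j)\big). \tag{4.3}
\end{equation*}
Let $F_\theta$ be defined by (2.2) with $\Sigma$ replaced by $\theta\Sigma$.

\medskip
\noindent{\bf Lemma 4.1.} \textsl{For admissible $U$, $\a>0$ and $\theta>1$,}
$$
\lim_{n\to\infty}\frac1n\log Z_n(U,\a)=F_\theta(U,\a)-(m_1+\dots+m_r)\log\theta .
$$

We prove this lemma in Sections 4.2 and 4.3. Let us first deduce the theorem.

By (4.1), $n^{-1}\sum_x\log\Gamma(\a_x)$ converges to a finite sum of integrals of $\log\Gamma$ over bounded intervals. This sum stays bounded as $\theta\downarrow1$. Since $U$ is bounded from below, Lemma 4.1 shows that $F_\theta$ is finite for $\theta>1$ and bounded from above as $\theta\downarrow1$. As a supremum of affine functions of $\theta$, it is convex and lower semicontinuous on $[1,\infty)$. Therefore
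\begin{equation*}
\lim_{\theta\downarrow1}F_\theta(U,\a)=F(U,\a)<\infty. \tag{4.4}
\end{equation*}

For $\beta\in(0,\infty)^r$, modify (2.1) by taking $H_{x,x-r}>0$ with $H_{x,x-r}^2\sim\mathrm{Gamma}(\beta_j)$, where $j$ is the class of $x$. Let $\Lambda(U;\beta)$ be the limit of $N^{-1}\log\E e^{-\Tr U(H)}$ for this matrix. We show in Section 5.1 that the limit exists locally uniformly in $\beta$ and is continuous.

Take $0<\a'<\a$ and cut the staircase matrix after its first $\lceil\a n\rceil-\lceil\a'n\rceil$ levels. By (4.1), the second piece has the law of the staircase matrix with parameter $\a'$. The first piece is a band matrix of width $b$. Its gamma parameters are
$$
\beta_j(t)=\theta t+(\theta-1)(j-1),
$$
where $t=(d_1-k)/n$ runs from $\a$ down to $\a'$.

Cut the first piece further into blocks of $\ell$ levels and apply Lemma 5.1. The contribution of a block is a continuous function of its parameters, and within each class these vary by $O(\ell/n)$ over the block. Letting $n\to\infty$ and then $\ell\to\infty$, we get
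$$
\lim_{n\to\infty}\frac1n\log\frac{Z_n(U,\a)}{Z_n(U,\a')}=\int_{\a'}^{\a}\Big[r\Lambda(U;\beta(t))+\sum_j\log\Gamma(\beta_j(t))\Big]dt .
$$
Now use Lemma 4.1 and let $\theta\downarrow1$. By (4.4),
\begin{equation*}
F(U,\a)-F(U,\a')=r\int_{\a'}^{\a}\big[\Lambda(U;t,\dots,t)+\log\Gamma(t)\big]dt . \tag{4.5}
\end{equation*}
The integrand is continuous, so $F$ is continuously differentiable in $\a$.

Conjugation by a diagonal unitary matrix makes the outermost entries of $H^{(N,b)}$ positive and preserves the law of the other entries. The squares of the outermost entries have the law $\mathrm{Gamma}(1)$. Hence $\Lambda(U)=\Lambda(U;1,\dots,1)$, and Theorem 2.1 follows from (4.5).

\subsection{Estimate from below}

For a point $z$ of the configuration, let $h(z)$ be the minimum of $1$ and the distance from $z$ to all the other points. Put $h_*=\min_zh(z)$.

Suppose that all $|\rho^j_s|\le h_*/N$ and all $w_s\le1/N$. By (3.6) and induction on $j$, all coordinates of $t^j(z^j_s)$ have modulus at most $1$. Then $\Tr V^*V\le r$ by (3.7). Since $\e(N+N')$ is bounded,
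$$
\int e^{-\Tr V^*V}d\tau\ge e^{-r}(h_*/N)^C .
$$

Take $\mu_1,\dots,\mu_r$ as in (2.2). Let the points be independent, with $z^j_s$ distributed as $\mu_j/m_j$. The densities are bounded, so $\P\{h_*<t\}\le Cn^2t$ and $\E\log(1/h_*)=O(\log n)$. From (3.2),
$$
\frac1{n^2}\,\E\log G\longrightarrow\sum_j\Sigma(\mu_j-\mu_{j-1}).
$$
By Jensen's inequality, $n^{-1}$ times the logarithm of the integral in (4.2) is at least
\begin{equation*}
\sum_j\Big[\theta\,\Sigma(\mu_j-\mu_{j-1})-\int\log\Big(\frac1{m_j}\frac{d\mu_j}{d\omega_j}\Big)d\mu_j\Big]+o(1). \tag{4.6}
\end{equation*}
Adding (4.3) gives the lower bound in Lemma 4.1.

\subsection{Estimate from above}

Put $\jb z=(1+|z|^2)^{1/2}$.

\medskip
\noindent{\it Step 1: removing the weights.} We average over $V$, which is independent of $H$. Fix $j<r$ and write $V_{j+1}=V^0_{j+1}+\zeta V_j$, with $V^0_{j+1}$ orthogonal to $V_j$. Given $H$, $V^0_{j+1}$ and the other columns, $\zeta$ is a complex Gaussian variable with density at most $|V_j|^2/\pi$.

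In the first $j$ columns of $Q$, passing from $V^0_{j+1}$ to $V_{j+1}$ subtracts $\zeta$ times row $j+1$ from row $j$. This preserves the degree bounds (3.1) in these columns. Thus $P_j=P^0_j-\zeta R_j$, where $P^0_j$ and $R_j$ do not depend on $\zeta$.

Put $\phi=P_j^0/R_j$. The points $z_s^j$ are the solutions of $\phi(z)=\zeta$, and $\rho_s^j=1/\phi'(z^j_s)$. By the change of variables formula,
$$
\int_{\C}\sum_s|\rho_s^j|^2\jb{z^j_s}^{-4}\,d^2\zeta=\int_\C\jb z^{-4}d^2z=\pi .
$$
Also $\sum_sw_s=|V_r|^2$ and $\E|V_j|^2=\e d_j$. Hence
$$
\E\Big(\sum_sw_s+\sum_{j<r}\sum_s|\rho^j_s|^2\jb{z^j_s}^{-4}\ \Big|\ H\Big)\le\e N .
$$
Put $T=2\e N$. With conditional probability at least $1/2$, all $w_s\le T$ and all $|\rho_s^j|^2\le T\jb{z_s^j}^4$. Restricting (4.2) to this event loses at most a factor $2$. Since $T^{\e(N+N')}$ is bounded, the integral in (4.2) is at most
\begin{equation*}
C\int G^\e\prod_{j<r}\prod_s\jb{z^j_s}^{4\e}\,d\omega . \tag{4.7}
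\end{equation*}

\medskip
\noindent{\it Step 2: removing the singularities.} Let $\hat z\in\R^3$ be the stereographic image of $z$ on the unit sphere. Then
\begin{equation*}
0\le-\log\frac{|z-z'|}{\jb z\jb{z'}}=\frac{\log2}2+\sum_{p\ge1}\frac{(\hat z\cdot\hat z')^p}{2p}. \tag{4.8}
\end{equation*}
Each term is a positive semidefinite kernel. Let $\mathcal E_M$ be the quadratic form of the series cut at $p=M$, so that $0\le\mathcal E_M\uparrow\mathcal E$. The partial sums increase where $\hat z\cdot\hat z'\ge0$ and are bounded elsewhere. So on pairs of positive measures the bilinear forms converge to the integral of (4.8). If $\mu$ is a difference of compactly supported positive measures of finite energy, then
\begin{equation*}
\Sigma(\mu)=-\mathcal E(\mu)+2\mu(\C)\int\log\jb z\,d\mu . \tag{4.9}
\end{equation*}

Neighbouring components of our gas attract each other. We handle this as in the theory of the two-component plasma \cite{GP,LSZ}. Let $\eta_j=\sum_s\delta_{z^j_s}$. Form $\bar\eta_j$ by spreading each point $z$ uniformly over the circle of radius $h(z)/2n$ around it. The discs are disjoint, so Newton's theorem gives
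$$
\log G\le\sum_j\Sigma(\bar\eta_j-\bar\eta_{j-1})+2\sum_z\log\frac{2n}{h(z)} .
$$
Apply (4.9), noting that $\bar\eta_j-\bar\eta_{j-1}$ has mass $d_j$, and use $\mathcal E\ge\mathcal E_M$. The functions that remain are Lipschitz. Moving the circles back to their centres therefore changes the bound by $O_M(n)$. We conclude that (4.7) is at most
\begin{equation*}
n^{O(1)}\int\Theta\,\exp\Big\{-\e\sum_j\mathcal E_M(\eta_j-\eta_{j-1})\Big\}\prod_{j,s}\tilde\omega_j(dz^j_s),\qquad
\Theta=\prod_z\Big(\frac{\jb z^2}{h(z)}\Big)^{2\e}. \tag{4.10}
\end{equation*}
Here $\tilde\omega_j=\jb z^{-2\theta}\omega_j$ for $j<r$, and $\tilde\omega_r=\jb\l^{2\theta(\a+r-1)}\omega_r$. These measures have bounded densities. Because $\theta>1$, they are finite and have a finite moment of some positive order.

Let the points be independent, with the normalized laws $\tilde\omega_j$. We claim that $\E\Theta^q\le n^{O(1)}$ for each fixed $q$. Number the points. Define $h'(z)$ and $h''(z)$ like $h(z)$, using only the earlier and only the later points respectively. Then $h\ge h'h''$.

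Given the earlier points, the mean of $h'(z)^{-1/2}$ is at most $Cn$. By Jensen's inequality, the mean of $h'(z)^{-c\e}$ is at most $(Cn)^{2c\e}$ for fixed $c$ and large $n$. Integrating over the $O(n)$ points from the last to the first gives $\E\prod h'(z)^{-c\e}\le n^{O(1)}$. The same holds for $h''$, and similarly $\E\prod\jb z^{c\e}=O(1)$. H\"older's inequality proves the claim.

\medskip
\noindent{\it Step 3: the limit.} Apply H\"older's inequality to (4.10), with exponent $q$ on $\Theta$. The exponential factor is at most $1$, so letting $n\to\infty$ and then $q\to\infty$ removes $\Theta$. The form $\mathcal E_M$ is weakly continuous on measures on the sphere. By the theorems of Sanov and Varadhan \cite{DZ}, the upper limit of $n^{-1}$ times the logarithm of (4.10) is at most
\begin{equation*}
\sup\ \sum_j\Big[-\theta\,\mathcal E_M(\mu_j-\mu_{j-1})-\int\log\Big(\frac1{m_j}\frac{d\mu_j}{d\tilde\omega_j}\Big)d\mu_j\Big]. \tag{4.11}
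\end{equation*}
The supremum is over all positive measures on the sphere with masses $m_j$. The integral is $+\infty$ when the density does not exist.

These functionals are upper semicontinuous on a compact set and decrease in $M$. Their suprema therefore converge to (4.11) with $\mathcal E$ in place of $\mathcal E_M$.

Suppose the limiting functional is finite at $(\mu_j)$. Since $\mathcal E^{1/2}$ satisfies the triangle inequality, each $\mathcal E(\mu_j)$ is finite, and so are the mutual energies. Restrict $\mu_j$ to the set where $|z|\le L$ and $d\mu_j/d\tilde\omega_j\le L$, and rescale it to mass $m_j$. As $L\to\infty$, all terms converge by dominated convergence.

So the supremum may be taken over the measures allowed in (2.2). For these, (4.9) and $m_j-m_{j-1}=\a+j-1$ show that the functional equals the sum in (4.6). Together with (4.3), this proves Lemma 4.1.

\section{Auxiliary propositions}

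\subsection{Cutting a band matrix}

Let $H$ be indexed by a set of $N$ integers. Let its entries be as in (2.1), except that $H_{x,x-r}>0$ and $H_{x,x-r}^2\sim\mathrm{Gamma}(\a_x)$, with $0<\a_x\le A$. For admissible $U$ put $L(H)=\log\E e^{-\Tr U(H)}$.

\medskip
\noindent{\bf Lemma 5.1.} \textsl{Cut the index set into $q$ consecutive pieces, with principal submatrices $H^1,\dots,H^q$. Then}
$$
\Big|L(H)-\sum_iL(H^i)\Big|\le N\gamma(q/N),
$$
\textsl{where $\gamma$ depends only on $U,r,A$, and $\gamma(t)\to0$ as $t\to0$.}

\medskip
\noindent{\it Proof.} Write $H=H_0+H_1$, where $H_0=\bigoplus H^i$. The two terms are independent, and $L(H_0)=\sum L(H^i)$. The matrix $H_1$ has $O(q)$ non-zero entries and rank at most $2rq$. By interlacing, if $\varphi$ has total variation $\operatorname{Var}\varphi$, then
\begin{equation*}
|\Tr\varphi(H)-\Tr\varphi(H_0)|\le2rq\operatorname{Var}\varphi . \tag{5.1}
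\end{equation*}
By uniform approximation, the left side obeys a deterministic bound of the form $N\gamma(q/N)$ for each $\varphi\in C_0(\R)$.

\emph{Case (A).} A polynomial bounded from below agrees with its convex envelope outside a compact set. So $U=U_1+\varphi$, with $U_1$ convex and $\varphi\in C_0(\R)$. Peierls' inequality gives $\Tr U_1(H)\ge\Tr U_1(H_0)$. This proves the upper bound on $L(H)$.

For the lower bound, we may assume that the polynomial part of $U$ has degree $2p>0$. Jensen's inequality gives $L(H_0)\ge-CN$. Since $U(\l)\ge c\l^{2p}-C$, the event $\Tr H_0^{2p}\le C'N$ carries at least half of $\E e^{-\Tr U(H_0)}$ when $C'$ is large. Independently, all entries of $H_1$ have modulus at most $1$ with probability at least $e^{-Cq}$, and then $\Tr H_1^{2p}\le Cq$. On these two events, H\"older's inequality for traces shows that the trace of the polynomial changes by at most $CN(q/N)^{1/2p}$ between $H_0$ and $H$. This proves the lower bound.

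\emph{Case (B).} The upper bound follows from $\|H_0\|\le\|H\|$. For $0<\delta\le1/2$, a dilation of the entries gives
$$
\P\{\|H_0\|\le(1-\delta)R\}\ge(1-\delta)^{CN}\,\P\{\|H_0\|\le R\}.
$$
Also $\P\{\|H_1\|\le\delta R\}\ge(c\delta)^{Cq}$. Taking $\delta=q/2N$ finishes the proof. \hfill$\Box$

\medskip
Now let $\a_{kr+j}=\beta_j$, and let $L_N(\beta)$ be the value of $L$ for the index set $\{1,\dots,N\}$. It is finite and continuous in $\beta$, because $e^{-\Tr U}$ is bounded and gamma laws are continuous in total variation. Cutting into blocks of $\ell$ levels and one remainder gives
$$
\limsup_{N\to\infty}\Big|\frac{L_N(\beta)}N-\frac{L_{\ell r}(\beta)}{\ell r}\Big|\longrightarrow0\qquad(\ell\to\infty),
$$
uniformly on compact sets of $\beta$. Hence $L_N/N$ converges locally uniformly to a continuous limit $\Lambda(U;\beta)$, as claimed in Section 4.1.

\subsection{Cumulants of traces}

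We prove Corollary 2.2(i). Adding a constant, we may assume $U\ge0$. The variables $Y_x=U(H^{(N,b)})_{xx}$ are non-negative and have moments bounded uniformly in $x$ and $N$. There is an integer $D$ such that families of them at distance at least $D$ are independent. Away from the two ends of the matrix their joint laws are translation invariant. Hence the limits $c_q(U)$ exist.

For $t>0$ put $g_x=(e^{-tY_x}-1)/t$, so that $|g_x|\le Y_x$. H\"older's inequality over the residue classes modulo $D$ gives $\E\prod_{x\in X}|g_x|\le C^{|X|}$ for every set $X$.

Expand $\Xi(\zeta)=\E\prod_x(1+\zeta g_x)$, and split each set $X$ at its gaps of length at least $D$. This writes $\Xi$ as a polymer partition function with weights bounded by $(C|\zeta|)^{|X|}$. By the criterion of Koteck\'y and Preiss \cite{KP}, the cluster series for $\log\Xi$ converges and is bounded by $N$ in a disc $|\zeta|\le\zeta_0$. The radius $\zeta_0$ does not depend on $N$ or $t$.

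The coefficient of $\zeta^q$ in this series is a sum of $O(N)$ products of expectations, each product involving $q$ factors $g_x$. Every such product has an asymptotic expansion in $t$ with uniform remainders. Setting $\zeta=t$, we find that $N^{-1}\log\E e^{-t\Tr U(H)}$ is a polynomial in $t$ of degree at most $p$, plus $O(t^{p+1})$ uniformly in $N$. The polynomial must be the Taylor polynomial at $t=0$, whose coefficients are given by the cumulants. It remains to let $N\to\infty$.

\subsection{Large deviations}

We prove Corollary 2.2(ii). The measures on $\R$ of mass at most $1$ form a compact convex set in the vague topology. We metrize it by the norm $\sum_i2^{-i}|\int\varphi_i\,d\sigma|$, where the $\varphi_i$ span a dense subspace of $C_0(\R)$ and $\operatorname{Var}\varphi_i\le1$. Let $f_N(\sigma,\delta)$ be $N^{-1}$ times the logarithm of the probability that $\sigma_N$ lies within $\delta$ of $\sigma$.

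Cut one half of the matrix into blocks of size $\ell$ and the other half into blocks of size $\ell'$, where $\ell,\ell'>4r/\delta$. By (5.1) and the independence of the blocks,
$$
\liminf_{N\to\infty}f_N\Big(\frac{\sigma+\sigma'}2,\,2\delta\Big)\ge\frac12f_\ell(\sigma,\delta)+\frac12f_{\ell'}(\sigma',\delta).
$$
With $\sigma=\sigma'$, this shows that the lower and upper limits of $f_N(\sigma,\delta)$ have a common limit $-I(\sigma)$ as $\delta\to0$. On a compact space this gives the large deviation principle \cite[Theorem 4.1.11]{DZ}. With general $\sigma,\sigma'$, it shows that $I$ is convex.

Varadhan's lemma gives $\Lambda(U)=\sup_\sigma\{-\int U\,d\sigma-I(\sigma)\}$ for $U\in C_0(\R)$. Convex duality yields the stated formula for $I$. Finally, $\E\exp\{\frac14\Tr H^2\}\le C^N$ gives exponential tightness. So the principle holds on probability measures with the weak topology, and the rate function is good.

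\begin{thebibliography}{99}

\bibitem{AT} C. Abi Younes, T. Trogdon. Banded Hermitian matrices, matrix orthogonal polynomials, and the Toda lattice, arXiv:2604.09883

\bibitem{BH} A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries, {\it Ann. Probab.} {\bf 44} (2016) 2479--2506

\bibitem{BG} G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy, {\it Probab. Theory Related Fields} {\bf 108} (1997) 517--542

\bibitem{BV} A. Bloemendal, B. Vir\'ag. Limits of spiked random matrices II, {\it Ann. Probab.} {\bf 44} (2016) 2726--2769

\bibitem{BrH} B. Brodie, P. D. Hislop. The density of states and local eigenvalue statistics for random band matrices of fixed width, arXiv:2008.13167

\bibitem{DZ} A. Dembo, O. Zeitouni. {\it Large Deviations Techniques and Applications}, 2nd ed., Springer (1998)

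\bibitem{DE} I. Dumitriu, A. Edelman. Matrix models for beta ensembles, {\it J. Math. Phys.} {\bf 43} (2002) 5830--5847

\bibitem{FKMM} M. Finkelberg, A. Kuznetsov, N. Markarian, I. Mirkovi\'c. A note on a symplectic structure on the space of $G$-monopoles, {\it Commun. Math. Phys.} {\bf 201} (1999) 411--421

\bibitem{FL} Y. V. Fyodorov, P. Le Doussal. Exact spectral integrability of a finite-channel random Schr\"odinger operator: from fermionization of the Dyson--Riccati gas to Kontsevich integral, arXiv:2610.27154

\bibitem{GM} A. Guionnet, R. Memin. Large deviations for Gibbs ensembles of the classical Toda chain, {\it Electron. J. Probab.} {\bf 27} (2022) 1--29

\bibitem{GP} J. Gunson, L. S. Panta. Two-dimensional neutral Coulomb gas, {\it Commun. Math. Phys.} {\bf 52} (1977) 295--304

\bibitem{KMM} S. Kharchev, A. Marshakov, A. Mironov, A. Morozov, S. Pakuliak. Conformal matrix models as an alternative to conventional multi-matrix models, {\it Nucl. Phys. B} {\bf 404} (1993) 717--750

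\bibitem{K} A. Khorunzhy. On spectral norm of large band random matrices, arXiv preprint (April 2004)

\bibitem{KP} R. Koteck\'y, D. Preiss. Cluster expansion for abstract polymer models, {\it Commun. Math. Phys.} {\bf 103} (1986) 491--498

\bibitem{LSZ} T. Lebl\'e, S. Serfaty, O. Zeitouni. Large deviations for the two-dimensional two-component plasma, {\it Commun. Math. Phys.} {\bf 350} (2017) 301--360

\bibitem{RV} B. Rider, B. Valk\'o. Solvable families of random block tridiagonal matrices, {\it SIGMA} (2026) 049, arXiv:2412.04579

\bibitem{So} S. Sodin. The spectral edge of some random band matrices, {\it Ann. Math.} {\bf 172} (2010) 2223--2251

\bibitem{Sp} H. Spohn. Generalized Gibbs ensembles of the classical Toda chain, {\it J. Stat. Phys.} {\bf 180} (2020) 4--22

\bibitem{T} H. F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H o, {\it Adv. Math.} {\bf 54} (1984) 67--82

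\end{thebibliography}
\end{document}
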